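\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}
\newcommand{\er}{\mathrm{er}_{\mathcal{D}}}
\newcommand{\her}{\widehat{\mathrm{er}}_S}
\newcommand{\SRM}{\mathrm{SRM}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}

\title{Structural Risk Minimization for Nonlinear Dynamics via a Single Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structural Risk Minimization (SRM) chooses a model class for an unknown dynamical system by adding a complexity penalty to the training error. Stamouli, Chatzipantazis and Pappas proved that a penalty built from coordinate-wise Rademacher complexities makes this choice nearly optimal. Their proof rests on ghost-sample symmetrization, two applications of McDiarmid's inequality, and the vector-contraction theorem. We give a simpler proof that replaces all four steps with one martingale. An elementary estimate for a single trajectory shows that the uniform deviation minus the penalty is at most a sum of bounded martingale differences, and the Azuma--Hoeffding inequality finishes the argument. Everything else is proved in full, including the sharp Khintchine inequality behind the constant in the penalty. The assumptions and the penalty are those of the original theorem, and the confidence term is smaller.
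\end{abstract}

\section{Introduction}\label{sec:intro}

Predictive models of physical systems are increasingly fitted to recorded trajectories. Any such fit starts with the choice of a model class. A small class may contain no good approximation of the dynamics, whereas in a large class a low training error may say little about the true error. Structural Risk Minimization (SRM) lets the data settle this trade-off, by charging each candidate class a penalty that bounds the gap between the two errors.

For classification, penalties based on Rademacher complexity were introduced in \cite{Koltchinskii,BBL} and localized in \cite{LW}. The authors in \cite{SCP} bring such penalties to nonlinear systems observed through independent trajectories. Their main result \cite[Theorem~2]{SCP} consists of a uniform error bound for each class and an oracle inequality for the selected predictor. It is derived from the Rademacher generalization bound \cite[Theorem~3.3]{Mohri} and the vector-contraction theorem \cite{Maurer,Cortes}. The latter extends the scalar argument of \cite{MeirZhang} and takes its constant $\sqrt2$ from Szarek's inequality \cite{Szarek}. Recent work continues to use symmetrization and contraction as separate results about the whole sample \cite{Jiao,Chen}.

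In online learning, suprema are instead analyzed one observation at a time. The authors in \cite{RSS} study conditional expectations of partially symmetrized suprema, and those in \cite{RS} obtain tail bounds by dominating a supremum pathwise by a martingale.

In this paper, we use this one-step viewpoint to simplify the proof of \cite[Theorem~2]{SCP}. The martingale that is needed for concentration already visits the observations in turn, so it can also exchange each loss for its penalty term on the way. Our contributions are as follows:
\begin{enumerate}[label=\roman*)]
\item We dominate the uniform deviation minus the penalty by a single martingale. The argument needs no ghost sample, no Rademacher complexity of the loss class, and no separate induction for contraction.
\item We deduce both guarantees of \cite[Theorem~2]{SCP}, with the same penalty and a smaller confidence term, quoting only the Azuma--Hoeffding inequality.
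\end{enumerate}
The complete argument is given in Appendix~\ref{app:proofs}.

\section{Classical Analysis of Rademacher Penalties}\label{sec:classical}

We begin by recalling the usual proof and stating the two facts that we keep from it.

Let $\xi_1,\ldots,\xi_N$ be i.i.d., let $\calL$ be a bounded class of losses, and let $\Phi$ be the supremum over $\calL$ of the true mean minus the sample mean. Write $\Rad(\calL)$ for the empirical Rademacher complexity of $\calL$ (see Appendix~\ref{app:rad}). A penalty $r$ expressed through the predictors is classically justified by the chain:
\begin{equation}\label{eq:chain}
\Phi\lesssim\E\Phi\le2\,\E\Rad(\calL)\lesssim2\,\Rad(\calL)\le r,
\end{equation}
where $\lesssim$ holds with high probability up to an additive confidence term. The first and third steps are McDiarmid's inequality \cite{McDiarmid}, each with its own martingale. The second step introduces an independent copy of the sample and swaps the two copies at random. The fourth is the contraction theorem, which is proved by induction over the sample. As in \cite{BBL}, one can apply McDiarmid's inequality just once, to the deviation minus its data-based estimate. This gives the shortest earlier route that we know, and it still consists of three arguments over the whole sample.

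The first fact that we keep is the tail bound underlying McDiarmid's inequality. We call functions $\Delta_1,\ldots,\Delta_N$ of the sample \emph{$b$-increments} if each $\Delta_m$ depends only on $\xi_1,\ldots,\xi_m$ and, for fixed $\xi_1,\ldots,\xi_{m-1}$, has mean zero and takes values in an interval of length $b$.

\begin{theorem}[Azuma--Hoeffding Inequality \cite{Hoeffding,McDiarmid}]\label{th:azuma}
If $\Delta_1,\ldots,\Delta_N$ are $b$-increments and $p\in(0,1)$, then with probability at least $1-p$:
\[
\frac1N\sum_{m=1}^N\Delta_m\le b\sqrt{\frac{\log(1/p)}{2N}}.
\]
\end{theorem}

The second fact concerns a single vector.

\begin{lemma}[Szarek's Inequality \cite{Szarek}]\label{lem:szarek}
If $\sigma$ is uniform on $\{-1,+1\}^n$ and $v\in\R^n$, then $\norm{v}\le\sqrt2\,\E|\langle\sigma,v\rangle|$.
\end{lemma}

\noindent We include its short proof, which is a scalar version of the argument of Lata{\l}a and Oleszkiewicz \cite{LO} in Fourier form (see also \cite{Filmus,ODonnell}).

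\section{SRM via a Single Martingale}\label{sec:main}

Subsection~\ref{sec:problem} recalls the setting and the guarantees of \cite{SCP}. Subsection~\ref{sec:method} states the theorem in the form that we prove, followed by the lemma on which the proof rests.

\subsection{SRM Problem for Nonlinear Dynamics}\label{sec:problem}

Let $x_t(\xi)\in\R^n$, $t=0,\ldots,T$, be the trajectory of an unknown system $x_{t+1}=f_*(x_t)$ started at $\xi\sim\calD$. The dataset $S$ consists of the trajectories started at i.i.d. points $\xi_1,\ldots,\xi_N\sim\calD$, and $S_t:=\{x_t(\xi_i)\}_{i=1}^N$ collects the states at time $t$.

\begin{assumption}\label{ass:state}
For a known $B>0$, all states $x_t(\xi)$, $0\le t\le T$, lie in the ball $\{x:\norm{x}\le B\}$.
\end{assumption}

\begin{assumption}\label{ass:loss}
The loss $\ell:\R^n\to\R_+$ vanishes at $0$ and is $L$-Lipschitz in the Euclidean norm on $\{x:\norm{x}\le2B\}$.
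\end{assumption}

For a predictor $f:\R^n\to\R^n$, the clipped value $\bar f(x)$ is the projection of $f(x)$ onto the ball of radius $B$. Writing $\ell_{f,t}(\xi)=\ell(\bar f(x_t(\xi))-x_{t+1}(\xi))$, the true and training errors are:
\begin{align*}
\er[\bar f]&=\frac1T\sum_{t=0}^{T-1}\E_\xi\,\ell_{f,t}(\xi),\\
\her[\bar f]&=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\ell_{f,t}(\xi_i).
\end{align*}
Let $\calF=\bigcup_{k=1}^K\calF_k$ be a union of nonempty classes of predictors, nested or not, and set $k(f)=\min\{k:f\in\calF_k\}$. The penalty of \cite{SCP} is:
\begin{equation}\label{eq:penalty}
r_k(S)=\frac{2\sqrt2L}{T}\sum_{t=0}^{T-1}\sum_{j=1}^n\Rad_{S_t}(\bar\calF_{k,j}),
\end{equation}
where $\bar\calF_{k,j}$ consists of the $j$-th coordinates of the functions $\bar f$, $f\in\calF_k$. SRM returns a pair $(\hat k,f_S^{\SRM})$ that minimizes $\her[\bar f]+r_k(S)$ over $1\le k\le K$ and $f\in\calF_k$. As is implicit in \cite{SCP}, we take such a minimizer to exist and all suprema to be measurable.

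\begin{problem}[The Statement of {\cite[Theorem~2]{SCP}}]\label{prob}
Let $\delta\in(0,1)$ and $\epsilon_k(S,\delta)=r_k(S)+6LB\sqrt{\log(4/\delta)/(2N)}$. Show that each of the following has probability at least $1-\delta$:
\begin{enumerate}[label=\roman*)]
\item For a given $k$, every $f\in\calF_k$ satisfies:
\[
\big|\er[\bar f]-\her[\bar f]\big|\le\epsilon_k(S,\delta).
\]
\item Every $f\in\calF$ satisfies:
\[
\er[\bar f_S^{\SRM}]\le\er[\bar f]+2\epsilon_{k(f)}\Big(S,\frac{2\delta}{K+1}\Big).
\]
\end{enumerate}
\end{problem}

\subsection{Martingale Method for Nonlinear Dynamics}\label{sec:method}

The next theorem solves Problem~\ref{prob}.

\begin{theorem}[SRM for Nonlinear Dynamics]\label{th:main}
Let Assumptions~\ref{ass:state} and~\ref{ass:loss} hold, and for $\delta\in(0,1)$ set $\eta(\delta)=4LB\sqrt{\log(2/\delta)/(2N)}$. For each $k$, with probability at least $1-\delta$, every $f\in\calF_k$ satisfies:
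\begin{equation}\label{eq:uniform}
\big|\er[\bar f]-\her[\bar f]\big|\le r_k(S)+\eta(\delta).
\end{equation}
Moreover, with probability at least $1-\delta$, every $f\in\calF$ satisfies:
\begin{equation}\label{eq:oracle}
\er[\bar f_S^{\SRM}]\le\er[\bar f]+2r_{k(f)}(S)+2\eta(\delta/K).
\end{equation}
\end{theorem}

\noindent Both parts of Problem~\ref{prob} follow, because $r_k(S)+\eta(\delta)\le\epsilon_k(S,\delta)$ and $r_k(S)+\eta(\delta/K)\le\epsilon_k(S,2\delta/(K+1))$.

To describe the proof, fix a class $\calF_k$, a time $t<T$, and a sign $s\in\{-1,+1\}$. For $f\in\calF_k$ and $\sigma\in\{-1,+1\}^n$, define:
\begin{equation}\label{eq:ghy}
\begin{aligned}
g_f(\xi)&=s\,\ell_{f,t}(\xi),\\
h_f(\xi)&=\E g_f-g_f(\xi),\\
y_f(\xi,\sigma)&=2\sqrt2L\,\big\langle\sigma,\bar f(x_t(\xi))\big\rangle.
\end{aligned}
\end{equation}
One trajectory contributes $h_f$ to the deviation and, with $\sigma$ uniform, contributes $y_f$ to the penalty. Prediction residuals have norm at most $2B$, so $0\le\ell_{f,t}\le M:=2LB$. Hence all $g_f$ take values in one interval of length $M$. The lemma below exchanges $h_f$ for $y_f$ inside a supremum. In it, $u_f$ stands for the contribution of all other trajectories.

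\begin{lemma}[Exchange of One Trajectory]\label{lem:exchange}
For any bounded family of real numbers $u=(u_f)_{f\in\calF_k}$, the function:
\[
\phi_u(\xi):=\sup_f\Big[\frac{u_f}2+g_f(\xi)\Big]+\sup_f\Big[\frac{u_f}2-g_f(\xi)\Big]
\]
takes values in an interval of length $M$ and satisfies:
\begin{gather}
\E_\xi\sup_f\,[u_f+h_f(\xi)]\le\E_\xi\,\phi_u(\xi),\label{eq:mean}\\
\phi_u(\xi)\le\E_\sigma\sup_f\,[u_f+y_f(\xi,\sigma)],\quad\forall\xi.\label{eq:pointwise}
\end{gather}
\end{lemma}

\noindent Inequality \eqref{eq:mean} holds on average, so it applies before a trajectory is revealed. Inequality \eqref{eq:pointwise} holds pointwise, so it applies afterwards. The exchange therefore costs at most the centered variable $\E\phi_u-\phi_u(\xi)$. Its range is at most $M$ in every dimension $n$, although the range of $y_f$ can grow with $n$. Summing these costs over the trajectories gives a martingale.

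\begin{remark}[Relation to Earlier Arguments]
Inequality \eqref{eq:pointwise} is the one-sign step in the contraction proofs of \cite{MeirZhang,Maurer}, and we prove it in their way. Inequality \eqref{eq:mean} is a one-observation form of symmetrization, of the kind used in online learning \cite{RSS}. What we add is that neither has to be extended to $N$ observations. Together they bound an increment of the concentration martingale, and the three intermediate quantities of \eqref{eq:chain} drop out. We are not aware of an earlier proof along these lines. The smaller confidence term is a by-product, for which we claim no novelty.
\end{remark}

\begin{remark}[Sample-dependent Comparators]
In \cite{SCP}, the oracle inequality is established for a comparator fixed in advance, which is then taken to minimize the right-hand side. That minimizer depends on $S$ through the penalties, so this step needs further justification. The event on which we prove \eqref{eq:oracle} serves all comparators at once, as in \cite[Lemma~2.2]{LW}.
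\end{remark}

\section{Future Work}

Two questions remain. First, the factor $\sqrt2$ in \eqref{eq:penalty} enters only through Lemma~\ref{lem:szarek}, where it is sharp. The penalty takes a separate supremum in each coordinate, however, and we do not know whether the theorem needs this factor. Second, the exchange step uses independence between trajectories. A version for dependent observations would allow model selection from one long trajectory.

\appendix

\subsection{Empirical Rademacher Complexity}\label{app:rad}

We use the same normalization as \cite{SCP,Mohri}.

\begin{definition}
For a uniformly bounded class $\mathcal G$ of real functions and points $Z=\{z_i\}_{i=1}^N$ in their domain:
\[
\Rad_Z(\mathcal G)=\E_\varepsilon\sup_{g\in\mathcal G}\frac1N\sum_{i=1}^N\varepsilon_i\,g(z_i),
\]
where $\varepsilon$ is uniform on $\{-1,+1\}^N$.
\end{definition}

\subsection{Proofs}\label{app:proofs}

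\subsubsection{Proof of Lemma~\ref{lem:szarek}}
Expand $G(\sigma):=|\langle\sigma,v\rangle|$ in the orthonormal basis of monomials, as $G=\sum_Ia_I\prod_{j\in I}\sigma_j$ with $I\subseteq\{1,\ldots,n\}$. Then $a_\emptyset=\E G$ and $\sum_Ia_I^2=\E G^2=\norm v^2$. Since $G$ is even, $a_I=0$ when $|I|=1$. Flipping $\sigma_j$ negates the terms with $j\in I$ and changes $G$ by at most $2|v_j|$, so $\sum_{I\ni j}a_I^2\le v_j^2$. Summing over $j$ gives:
\[
\norm v^2\ge\sum_I|I|\,a_I^2\ge2\sum_{I\ne\emptyset}a_I^2=2\norm v^2-2(\E G)^2,
\]
that is, $\norm v^2\le2(\E G)^2$.\qed

\medskip
\subsubsection{Proof of Lemma~\ref{lem:exchange}}
We can write:
\begin{equation}\label{eq:pair}
\phi_u(\xi)=\sup_{f,f'}\Big[\frac{u_f+u_{f'}}2+g_f(\xi)-g_{f'}(\xi)\Big].
\end{equation}
This is at least $\sup_fu_f$, by taking $f=f'$, and at most $\sup_fu_f+M$, which proves the claim about the range.

For \eqref{eq:mean}, split $u_f$ into halves:
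\begin{multline*}
\sup_f\,[u_f+h_f(\xi)]\\
\le\sup_f\Big[\frac{u_f}2+\E g_f\Big]+\sup_f\Big[\frac{u_f}2-g_f(\xi)\Big].
\end{multline*}
The first term on the right is at most $\E\sup_f[u_f/2+g_f]$. Taking expectations over $\xi$ gives \eqref{eq:mean}.

For \eqref{eq:pointwise}, fix $\xi$ and $f,f'\in\calF_k$, and set $v=\bar f(x_t(\xi))-\bar f'(x_t(\xi))$. Suppressing arguments and the index of the suprema, we have:
\begin{align*}
\E_\sigma\sup[u+y]
&=\tfrac12\E_\sigma\big(\sup[u+y]+\sup[u-y]\big)\\
&\ge\tfrac12(u_f+u_{f'})+\tfrac12\E_\sigma|y_f-y_{f'}|\\
&\ge\tfrac12(u_f+u_{f'})+L\norm v\\
&\ge\tfrac12(u_f+u_{f'})+g_f-g_{f'}.
\end{align*}
The first line holds because $y$ is odd in $\sigma$. The second evaluates the two suprema at $f$ and $f'$, in the better of the two orders. The third is Lemma~\ref{lem:szarek}, and the fourth is Assumption~\ref{ass:loss}. By \eqref{eq:pair}, the supremum over $f,f'$ gives \eqref{eq:pointwise}.\qed

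\medskip
\subsubsection{Proof of Theorem~\ref{th:main}}
Fix $k$, $t$ and $s$ as in \eqref{eq:ghy}. Let $\sigma_1,\ldots,\sigma_N$ be uniform on $\{-1,+1\}^n$, independent of each other and of the sample. Write $\E_m$ for the expectation over all the signs and $\xi_{m+1},\ldots,\xi_N$, with $\xi_1,\ldots,\xi_m$ held fixed. For $m=0,\ldots,N$, define:
\begin{align*}
H_m&=\sup_{f\in\calF_k}\Big[\sum_{i\le m}y_f(\xi_i,\sigma_i)+\sum_{i>m}h_f(\xi_i)\Big],\\
W_m&=\E_m[H_0-H_m].
\end{align*}
For a given $m\ge1$, set:
\[
u_f=\sum_{i<m}y_f(\xi_i,\sigma_i)+\sum_{i>m}h_f(\xi_i),
\]
and $X_m=H_0-\phi_u(\xi_m)$. The family $u$ is bounded and independent of $(\xi_m,\sigma_m)$. We have $H_{m-1}=\sup_f[u_f+h_f(\xi_m)]$ and $H_m=\sup_f[u_f+y_f(\xi_m,\sigma_m)]$. Apply Lemma~\ref{lem:exchange} with all variables other than $(\xi_m,\sigma_m)$ fixed, and then average. Inequality \eqref{eq:mean} gives $W_{m-1}\ge\E_{m-1}X_m$, and \eqref{eq:pointwise} gives $W_m\le\E_mX_m$. Therefore:
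\begin{equation}\label{eq:step}
W_m-W_{m-1}\le\Delta_m:=\E_mX_m-\E_{m-1}X_m.
\end{equation}
Changing $\xi_m$ alone changes each of $H_0$ and $\phi_u(\xi_m)$ by at most $M$. It thus changes $\E_mX_m$ by at most $2M$, so the $\Delta_m$ are $2M$-increments.

Sum \eqref{eq:step} over $m$, using $W_0=0$ and $W_N=H_0-\E_NH_N$. Bounding $H_N$ by a sum of $n$ suprema, one for each coordinate, we obtain:
\begin{equation}\label{eq:pathwise}
H_0\le2\sqrt2LN\sum_{j=1}^n\Rad_{S_t}(\bar\calF_{k,j})+\sum_{m=1}^N\Delta_m.
\end{equation}
For every $f\in\calF_k$ we have $\sum_ih_f(\xi_i)\le H_0$. Hence, dividing \eqref{eq:pathwise} by $N$ and averaging over $t$ yields:
\[
s\big(\er[\bar f]-\her[\bar f]\big)\le r_k(S)+\frac1N\sum_{m=1}^N\bar\Delta_m,\quad\forall f\in\calF_k,
\]
where $\bar\Delta_m$ is the average of $\Delta_m$ over $t$. These averages are again $2M$-increments, and $2M=4LB$. Theorem~\ref{th:azuma} with $p=\delta/2$ and a union bound over $s=\pm1$ prove \eqref{eq:uniform}.

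Finally, with probability at least $1-\delta$, \eqref{eq:uniform} holds for all $k$ simultaneously with $\eta:=\eta(\delta/K)$ in place of $\eta(\delta)$. On this event, the definition of $(\hat k,f_S^{\SRM})$ gives, for every $f\in\calF$:
\begin{align*}
\er[\bar f_S^{\SRM}]
&\le\her[\bar f_S^{\SRM}]+r_{\hat k}(S)+\eta\\
&\le\her[\bar f]+r_{k(f)}(S)+\eta\\
&\le\er[\bar f]+2r_{k(f)}(S)+2\eta,
\end{align*}
which is \eqref{eq:oracle}.\qed

\end{document}
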